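# The Collapse of Delayed-Communication Bounds for Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning methods for decentralized POMDPs (Dec-POMDPs) often bound the optimal value by pretending that the agents share their observations with a delay of $k$ stages. Delays 0 and 1 give the $\mathrm{Q_{POMDP}}$ and $\mathrm{Q_{BG}}$ value functions, and longer delays give tighter bounds. In this paper we ask at which delay the bounds become exact for every task that can be posed in a given environment. We show that the hierarchy cannot pause: if two consecutive levels agree on all tasks, then both are exact. Every environment therefore has a *depth*, below which each level is strictly looser than the next and from which all levels are exact. Next, we determine for which levels exactness is decidable. It is decidable in polynomial time for $\mathrm{Q_{POMDP}}$, and it is decidable for $\mathrm{Q_{BG}}$. For every $k\ge2$ it is undecidable, even when the only alternative is an error of almost the whole range of returns. Finally, we prove that finiteness of the depth is undecidable and that finite depths obey no computable bound. This holds for two agents whose actions have no effect, in an environment that forgets its past in two stages.

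## 1. Introduction

Agents that cooperate under uncertainty usually know different things. When they cannot communicate, each has to act on its own observations while anticipating what the others have seen. The Dec-POMDP is the standard model of this situation, and solving it over a finite horizon is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). Heuristic search methods therefore rely on relaxations, in which the agents are given information that they will not really have (Szer, Charpillet, & Zilberstein, 2005).

### 1.1 Planning with Upper Bounds

Oliehoek, Spaan, and Vlassis (2008) arranged such relaxations in a hierarchy. Let $V_k$ be the optimal value when all observations are shared after $k$ stages, and let $V^*$ be the optimal value without sharing. Then
$$V_0\ \ge\ V_1\ \ge\ V_2\ \ge\ \dots\ \ge\ V^*.$$
The first two levels are the values given by $\mathrm{Q_{POMDP}}$ and $\mathrm{Q_{BG}}$. Each further level requires a much larger dynamic program, so one would like to know how many levels an environment needs.

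For a single reward function, equality of two levels says nothing about the later ones. However, the same agents and sensors typically serve many tasks. We therefore fix the transition and observation model and ask from which delay onward shared information is worthless, whatever the task.

### 1.2 Contributions

We first show that the answer is also the first delay at which two consecutive levels agree. More precisely, at horizon $h$ the error of level $k$ is at most $h-1-k$ times the worst gap between levels $k$ and $k+1$, and this factor is optimal (Theorem 4.1).

We then settle the decidability of exactness at every level.

| Question about the model | Answer | Theorem |
|---|---|---|
| Is $\mathrm{Q_{POMDP}}$ exact on all tasks? | Polynomial time | 5.1 |
| Is $\mathrm{Q_{BG}}$ exact on all tasks? | Decidable | 5.2 |
| Is level $k$ exact on all tasks, for a fixed $k\ge2$? | Undecidable, even with gap $1-\epsilon$ | 5.3 |
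| Is some level exact on all tasks? | Undecidable | 6.1 |

The last result also shows that the memory of the environment does not control the useful delay. In our construction the shared observations are independent of the current state, and with a delay of three or more stages they change no agent's belief about that state. They can nevertheless stay useful for a number of stages that no computable function of the model bounds.

### 1.3 Overview of Article

Section 2 introduces the model, and Section 3 reviews related work. Section 4 proves the collapse theorem. Section 5 treats the individual levels, and Section 6 treats the size of the depth. Section 7 concludes. The proof for $\mathrm{Q_{BG}}$ is in the appendix.

## 2. Dec-POMDPs with Delayed Communication

In this section we split a Dec-POMDP into the part that we hold fixed and the part that we vary.

### 2.1 Formal Model

**Definition 2.1.** An *environment* for $n\ge2$ agents consists of:

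- a finite set of states $\mathcal S$ with an initial distribution $b^0$;
- finite sets $\mathcal A=\times_i\mathcal A_i$ and $\mathcal O=\times_i\mathcal O_i$ of joint actions and joint observations;
- transition probabilities $T(s'\mid s,a)$ and observation probabilities $O(o\mid a,s')$.

Stages are numbered from 0, and the first observation arrives at stage 1. In algorithmic statements the probabilities are rational and given as tables.

**Definition 2.2.** A *task* consists of a horizon $h$ and, for each stage $t<h$, a finite nonempty set of *labels* for each agent and a reward function $R^t(s,a,\ell)$. At each stage agent $i$ chooses an action $a_i$ and a label $\ell_i$. Labels affect only the reward. A task is *normalized* if $\sum_t(\max R^t-\min R^t)\le1$.

An environment and a task together form a Dec-POMDP with stage-dependent rewards. Labels allow several actions to have the same physical effect, as when a sensor also has to report an estimate.

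A *history* is a sequence $w=(a^0,o^1,\dots,a^{t-1},o^t)$ of joint actions and joint observations. We write
$$M_{ao}(s,s')=T(s'\mid s,a)\,O(o\mid a,s'),\qquad v_w=b^0M_{a^0o^1}\cdots M_{a^{t-1}o^t}.$$
If the row vector $v_w$ is nonzero, its normalization is the joint belief after $w$.

### 2.2 Policies and Values

Under a *$k$-delay policy*, the choice of agent $i$ at stage $t$ is a function of its own observations $o_i^1,\dots,o_i^t$ and the joint observations $o^1,\dots,o^{t-k}$. Pure policies suffice, since any randomness can be fixed at its best outcome. Past joint actions need not be sent, because they can be reconstructed from the shared observations.

We write $V_k$ for the optimal expected return over $k$-delay policies. Nothing is shared when $k\ge h-1$, and the value is then $V^*$. The values $V_0$ and $V_1$ are the maxima of $\mathrm{Q_{POMDP}}$ and $\mathrm{Q_{BG}}$ at the empty history.

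**Definition 2.3.** Level $k$ is *exact* for an environment if $V_k=V^*$ for every task. The *depth* of the environment is its least exact level, or $\infty$ if there is none.

A task has finitely many pure policies. Hence a sufficiently large penalty makes every optimal policy avoid the penalized event, provided that some policy avoids it. We say that such a penalty *forces* the required behavior.

### 2.3 Example: The Leaking Secret

The state is a secret drawn uniformly from $q\ge2$ values, and it never changes. At each stage agent 1 independently sees the secret with probability $\eta$, and sees a blank otherwise. Agent 2 sees nothing. If the task pays 1 when agent 2 names the secret at stage $h-1$, then for $k<h$
$$V_k-V^*=(1-1/q)\bigl(1-(1-\eta)^{h-1-k}\bigr).\tag{2.1}$$

For $\eta=1$ we get $V_0=\dots=V_{h-2}>V^*$, so on a single task the hierarchy can pause for arbitrarily many levels. If $\eta=1$ and the secret is erased from the state after stage $d$, the environment has depth $d$. Thus every depth occurs.

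### 2.4 Bayesian Games

An *information structure* $U$ assigns a nonnegative vector $U(\theta)\in\mathbb R^{\mathcal S}$ to each joint type $\theta=(\theta_1,\dots,\theta_n)$ in a finite product set. It is an unnormalized distribution over states and types. A *game* $G$ specifies a finite set of labels for each agent and a payoff vector $G(\ell)\in\mathbb R^{\mathcal S}$ for each joint label. A *rule* is a map of the form $\rho(\theta)=(\rho_1(\theta_1),\dots,\rho_n(\theta_n))$. The resulting Bayesian game with identical payoffs has value
$$\operatorname{val}_G(U)=\max_\rho\sum_\theta U(\theta)\cdot G(\rho(\theta)).$$
When several games are played side by side and their payoffs are added, their values add.

The *image* of $U$ under $\rho$ is $(\rho U)(\ell)=\sum_{\theta:\rho(\theta)=\ell}U(\theta)$. The following comparison is due to Lehrer, Rosenberg, and Shmaya (2010).

**Lemma 2.1.** *We have $\operatorname{val}_G(U')\le\operatorname{val}_G(U)$ for all games $G$ if and only if $U'$ is a convex combination of images of $U$.*

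*Proof.* The value is convex in the information structure, and taking an image cannot increase it. Conversely, suppose $U'$ lies outside the convex hull of the images. A separating hyperplane is then a game whose labels are the types of $U'$. In this game, reporting the true types under $U'$ beats every rule under $U$. ∎

Join two joint types of nonzero weight if they agree for some agent. We call the connected components of this graph the *components* of $U$. Each agent can tell the component from its own type, so rules can be optimized separately on each component.

## 3. Overview of Related Work

Delayed sharing goes back to Witsenhausen (1971). Varaiya and Walrand (1978) showed that the structure he conjectured for optimal policies is correct for a delay of one stage and fails for longer delays. Nayyar, Mahajan, and Teneketzis (2011) found structural results for every delay. Oliehoek et al. (2008) proved the hierarchy of bounds studied here and compared its first levels experimentally. Tripakis (2004) established a strict hierarchy of bounded-delay problems in supervisory control. Goldman and Zilberstein (2004) classified the complexity of Dec-POMDPs under several forms of communication. In these works the objective is given. We are not aware of earlier work on the delay at which the bounds become exact for all objectives.

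Lehrer et al. (2010) compare information structures over all objectives, but for a single decision. Lemma 2.1 makes their problem a linear program. In our setting there are infinitely many structures to compare, and these depend on the agents' earlier actions.

Common knowledge in finite-state systems is known to encode computations (van der Meyden, 1998; Berwanger & van den Bogaard, 2015), and Section 6 builds on this idea. The closest result that we know of is positive. Berwanger and Mathew (2017) show that it is decidable whether the state becomes common knowledge infinitely often along every play, and that the waiting times are then uniformly bounded. Theorem 6.1 shows that the usefulness of old information admits neither such a test nor a computable bound.

## 4. Collapse of the Hierarchy

Fix an environment. Let $\Delta_k(h)$ be the supremum of $V_k-V_{k+1}$ over all normalized tasks with horizon at most $h$.

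**Theorem 4.1 (Collapse).** *Every normalized task with horizon $h>k$ satisfies*
$$V_k-V^*\le(h-1-k)\,\Delta_k(h).$$
*No smaller factor is valid for all environments. In particular, an environment of depth $d$ has, for every $k<d$, a task with $V_k>V_{k+1}$.*

*Proof.* We close the communication channel one stage at a time, starting from the end. For $k\le m\le h-1$, let $\Pi(m)$ contain the policies in which, at stage $t$, each agent uses its own observations and the joint observations up to stage $\min(t,m)-k$. Let $W(m)$ be the best value in $\Pi(m)$. Then $W(h-1)=V_k$ and $W(k)=V^*$.

Fix $m>k$ and form a task of horizon $m+1$ that agrees with the given task before stage $m$. At stage $m$, a label of agent $i$ is a sub-tree policy. It specifies the agent's choices at stages $m,\dots,h-1$ as a function of its own observations after stage $m$. The reward at stage $m$ is the expected return of these sub-tree policies from the current state.

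The new task is normalized, and its $k$-delay value is $W(m)$. A $(k+1)$-delay policy for it uses joint observations only up to stage $m-1-k$, and so defines a member of $\Pi(m-1)$ with the same value. Hence
$$W(m)-W(m-1)\le\Delta_k(h).$$
Summing over $m$ proves the bound. If $V_k=V_{k+1}$ for all tasks, the bound shows that level $k$ is exact, which gives the last assertion.

For optimality of the factor, consider the leaking secret with $\eta<1$. A team with delay $k+1$ can run any $k$-delay policy on the shifted sequence $(\text{blank},o^1,o^2,\dots)$. It then earns that policy's expected return conditional on a blank first observation. This event has probability $1-\eta$, so $\Delta_k(h)\le\eta$. The right-hand side of (2.1), divided by $\eta$, tends to $h-1-k$ as $\eta\to0$ and $q\to\infty$. ∎

## 5. Exactness of the Individual Bounds

We now ask whether a given level can be recognized as exact. Oliehoek et al. (2008) computed levels 0 and 1 in their experiments. These turn out to be precisely the levels for which exactness is decidable.

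### 5.1 $\mathrm{Q_{POMDP}}$

**Theorem 5.1.** *Level 0 is exact if and only if $v_wM_{ao}$ and $v_wM_{ao'}$ are linearly dependent for every history $w$, every joint action $a$, and all joint observations $o,o'$ that agree for some agent. This condition can be tested in polynomial time.*

*Proof.* Suppose the condition holds. Choose an optimal centralized policy that depends only on the stage and the joint belief. If every agent knows the current joint belief, then every agent knows the joint action. By the condition, its own next observation then determines the next joint belief. By induction the policy can be executed without communication.

Now suppose that $u=v_wM_{ao}$ and $u'=v_wM_{ao'}$ are independent and that $o_i=o_i'$. Choose $\alpha\in\mathbb R^{\mathcal S}$ with $\alpha\cdot u>0>\alpha\cdot u'$. Force the actions of $w$, followed by $a$. At the next stage, let agent $i$ choose between the rewards $\alpha(s)$ and 0. A centralized policy makes the better choice after every history. Without communication, agent $i$ must make the same choice after $(w,a,o)$ and $(w,a,o')$. Hence $V_0>V^*$.

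The condition says that certain $2\times2$ minors vanish, and these minors are linear functions of $v_w\otimes v_w$. The span of all vectors $v_w\otimes v_w$ is the least subspace of $\mathbb R^{\mathcal S\times\mathcal S}$ that contains $b^0\otimes b^0$ and is closed under all $M_{ao}\otimes M_{ao}$. As in Tzeng (1992), we find a basis by extending histories only while they contribute a new independent vector. This retains at most $|\mathcal S|^2$ histories, each of length less than $|\mathcal S|^2$. It suffices to test the minors on this basis. ∎

### 5.2 $\mathrm{Q_{BG}}$

At level 1 the agents need not know the joint belief, and they may be uncertain about each other's last action. Whether that uncertainty matters depends on the rules that some task makes optimal. Even so, the question reduces to polynomial identities in $v_w$.

**Theorem 5.2.** *It is decidable whether level 1 is exact for a given environment.*

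*Proof.* See Appendix A. ∎

### 5.3 Delays of Two or More Stages

From level 2 onward, exactness can depend on inequalities. We use the following theorem of Condon and Lipton (1989). Detailed proofs are given by Madani, Hanks, and Condon (2003) and Rote (2024).

> For every fixed $\gamma\in(0,1/2)$, no algorithm distinguishes the probabilistic finite automata that accept every word with probability at most $\gamma$ from those that accept some word with probability at least $1-\gamma$.

We let the acceptance probability set the strength of a correlation of the kind introduced by Popescu and Rohrlich (1994). The agents can produce a weak correlation of this kind on their own, but not a strong one. The game used below and its connection to point-line incidences are discussed by Bavarian and Shor (2015).

**Theorem 5.3.** *Fix $k\ge2$ and $\epsilon\in(0,1)$. No algorithm distinguishes the following two kinds of two-agent environments:*

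1. *those for which level $k$ is exact;*
2. *those for which some normalized task has $V_k-V^*\ge1-\epsilon$.*

*Proof.* Choose a prime $p\ge9/\epsilon^2$, and take an automaton that satisfies the above promise with $\gamma=1/p$. Arithmetic on keys, observations and labels is in $\mathbb Z_p$.

**Construction.** The actions of agent 1 are the letters of the automaton and *stop*. Agent 2 has one action. Until *stop* is played, the state follows the automaton and nothing is observed. Let $\tau$ be the stage after *stop*. From then on actions have no effect, and the environment passes through the following phases. The state also records the phase.

| Stage | State | Observations |
|---|---|---|
| $\tau$ | $(g,c)$ | agent 1 sees $c$ |
| $\tau+1,\dots,\tau+k-2$ | $(g,c)$ | none |
| $\tau+k-1$ | $(x_1,x_2,y_1,y_2)$ | agent $i$ sees $(x_i,y_i)$ |
| $\tau+k$ | $(x_1,x_2)$ | none |
| later | one absorbing state | none |

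Here $g=1$ if the automaton stopped in an accepting state, and $g=0$ otherwise. The key $c$ and the values $x_1,x_2,y_1$ are independent and uniform. If $g=1$, then
$$y_1+y_2=(x_1+c)\,x_2.\tag{5.1}$$
If $g=0$, then $y_2$ is a further independent uniform value.

Nothing is observed before *stop*, so a pure policy fixes the input word and the stage $\tau$. Let $\lambda$ be the acceptance probability of this word. The stages from $\tau$ onward can be optimized separately. Before stage $\tau+k$ the shared observations are empty, and after it the state is known. Sharing can therefore matter only at stage $\tau+k$, where it gives the key to agent 2.

**Every word has $\lambda\le1/p$.** We show that agents who know only $x_1$ and $x_2$, respectively, can generate $(c,y_1,y_2)$ using common randomness. They draw independent uniform values $c,x^*,r,r_1,r_2$ and a coin that shows heads with probability $p\lambda$.

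- On tails, agent $i$ sets $y_i=r_i$.
- On heads, agent 2 sets $y_2=(x^*+c)x_2-r$. Agent 1 sets $y_1=r$ if $x_1=x^*$, and $y_1=r_1$ otherwise.

Condition on $(x_1,x_2,c)$. With probability $\lambda$ the coin shows heads and $x^*=x_1$, and then $(y_1,y_2)$ is a uniform solution of (5.1). Otherwise $y_1$ and $y_2$ are independent and uniform. This is the true distribution, so by Lemma 2.1 sharing the key improves no game. Level $k$ is exact.

**Some word has $\lambda\ge1-1/p$.** Let the task end at the stage $\tau+k$ belonging to this word. At that stage the labels lie in $\mathbb Z_p$. The reward is 1 if the state has the form $(x_1,x_2)$ and $\ell_1+\ell_2=x_1x_2$. All other rewards are 0.

With delay $k$, the labels $\ell_1=y_1$ and $\ell_2=y_2-cx_2$ win whenever $g=1$. Hence $V_k\ge1-1/p$.

Without communication, consider any policy that stops at the right time. Condition on $g$, on $x_1+c$, on $y_1$, and also on $y_2$ if $g=0$. The pair $(x_1,x_2)$ remains uniform, and the observations of agent $i$ become a function of $x_i$. So does its label.

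Two distinct values $x_1,x_1'$ can both win against at most one $x_2$, because this requires $\ell_1(x_1)-\ell_1(x_1')=(x_1-x_1')x_2$. If $d(x_2)$ values of $x_1$ win against $x_2$, it follows that
$$\sum_{x_2}d(x_2)\bigl(d(x_2)-1\bigr)\le p(p-1).$$
By convexity the mean of $d$ is at most $1+\sqrt p$, so the winning probability is at most $2/\sqrt p$. We conclude that $V_k-V^*\ge1-3/\sqrt p\ge1-\epsilon$. ∎

## 6. The Depth of Environments with Short Memory

In the leaking secret, old observations are useful because the state remembers them. One might expect an environment with short memory to have small depth. In this section we show that the expectation fails.

**Theorem 6.1.** *It is undecidable whether an environment has finite depth, and no computable function of the environment bounds all finite depths. Both statements hold for two agents with one action each and deterministic observations, where the state at stage $t$ is independent of all states and observations up to stage $t-2$.*

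We use deterministic one-tape Turing machines whose head moves at every step. A machine is *mortal* if it halts from every configuration, with arbitrary contents on the two-way infinite tape. Hooper (1966) proved that mortality is undecidable. By compactness of the set of tapes, a mortal machine has a single bound $N$ on the length of all its runs. Hillebrand, Kanellakis, Mairson, and Vardi (1995) used mortality in a similar way for boundedness of Datalog programs.

### 6.1 The Environment of a Machine

A *letter* is a tape symbol paired with a machine state or with one of the marks $\triangleright,\triangleleft$. A letter that contains a machine state has the mark $H$, for head. A stretch of tape around the head is written with marks $\triangleright\cdots\triangleright H\triangleleft\cdots\triangleleft$.

An instruction that reads $\sigma$ in state $q$, writes $\sigma'$ and enters state $q'$ gives a two-way *rewrite* for each tape symbol $\xi$:
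$$
\begin{aligned}
(\sigma,q)(\xi,\triangleleft)&\ \leftrightarrow\ (\sigma',\triangleright)(\xi,q')&&\text{if the head moves right},\\
(\xi,\triangleright)(\sigma,q)&\ \leftrightarrow\ (\xi,q')(\sigma',\triangleleft)&&\text{if the head moves left}.
\end{aligned}
$$
Let $[zz']$ be the equivalence class of the pair of letters $zz'$ under rewrites. A pair whose marks are neither $H\triangleleft$ nor $\triangleright H$ is alone in its class.

Let $z_{-1}=z_0$ be a fixed letter marked $\triangleleft$, and let $z_1,z_2,\dots$ be independent uniform letters. The state at stage $t$ is
$$s^t=(t\bmod2,\ z_{t-1},\ z_t).$$
At stage $t\ge1$, the class $[z_{t-1}z_t]$ is observed by agent 1 if $t$ is odd and by agent 2 if $t$ is even. The other agent observes nothing.

This environment has the properties listed in the theorem. Moreover, each agent observes disjoint pairs of letters. Sharing with a delay $k\ge3$ therefore leaves its belief about $s^t$ unchanged.

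### 6.2 Bounds on the Depth

Since actions have no effect, each stage $t$ is a separate Bayesian game on the equally likely words $z_0\cdots z_t$. We call positions $j-1$ and $j$ together *pair $j$*.

The pairs observed by an agent cover each of the positions $1,\dots,t-1$ once, and only one agent's pairs cover position $t$. No rewrite applies to pair 1. Without communication, two words therefore lie in the same component exactly when they are connected by moves of two kinds: rewriting a pair, and replacing $z_t$ by any letter.

**Lemma 6.1.** *If every run of the machine has at most $N$ steps, the depth is at most $2N+2$.*

*Proof.* Let $k=2N+2$. Nothing is shared at stages $t\le k$. Fix $t>k$ and a component $K$ of the game without communication.

**A pair that is never rewritten.** We claim that there is a pair $j$, with $t-2N-1\le j\le t-1$, to which no rewrite applies in any word of $K$.

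Call a pair a *cut* if its marks are none of $\triangleright\triangleright$, $\triangleright H$, $H\triangleleft$, $\triangleleft\triangleleft$. No rewrite applies to a cut. A rewrite exchanges the marks $H$ and $\triangleright$ on its left letter, and $\triangleleft$ and $H$ on its right letter, so it neither creates nor removes a cut. Replacing $z_t$ affects only pair $t$. The cuts among pairs $1,\dots,t-1$ are thus the same throughout $K$.

If one of the $2N+1$ candidate pairs is a cut, the claim holds. Otherwise they all lie in the longest cut-free interval $I$ of positions that ends at $t-1$. In each word of $K$, the interval $I$ either has no head or has marks $\triangleright\cdots\triangleright H\triangleleft\cdots\triangleleft$. Its contents change only by rewrites inside $I$ and by rewrites of pair $t$.

A rewrite inside $I$ is a forward or backward step of the machine. Contents connected by such rewrites, padded with blanks, therefore run to the same halting configuration. Their heads are all within distance $N$ of its head. There are now two cases.

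- If pair $t$ cannot be rewritten in any word of $K$, all contents of $I$ are connected by rewrites inside $I$.
- Otherwise, follow moves from any word of $K$ until pair $t$ can first be rewritten. Up to that point $I$ has changed only by rewrites inside it. If $I$ has a head, that head is now at position $t-1$. It therefore started within distance $2N$ of position $t-1$.

In both cases, the head positions that occur in $I$ lie among $2N+1$ consecutive positions. A rewrite moves the head from one position of its pair to the other, so at most $2N$ pairs inside $I$ can ever be rewritten. This proves the claim.

**Removing communication.** Split each word into a left part $z_0\cdots z_{j-1}$ and a right part $z_j\cdots z_t$. Every move within $K$ acts on one part, and whether it is available depends only on that part. Hence $K=K_L\times K_R$, and the two parts are independent given $K$. The shared observations depend only on the left part, and $s^t$ depends only on the right part.

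Take an optimal $k$-delay rule, and choose the left part $z_L^*\in K_L$ that maximizes its conditional expected reward. Each agent knows $K$. It can also compute everything that it would have received had the left part been $z_L^*$:

- pairs before $j$, including all shared pairs, are read from $z_L^*$;
- pairs after $j$ are as actually observed;
- the observer of pair $j$ knows $z_j$, since this pair is alone in its class.

Applying the rule to these data requires no communication and earns at least as much on $K$. We do this for every component and every stage. ∎

**Lemma 6.2.** *If the head moves $m\ge2$ cells away from its starting cell in some run, the depth is at least $m$.*

*Proof.* Some part of the run crosses an interval of $m+1$ cells from one end to the other without leaving it. Put this interval at positions $1,\dots,m+1$, and let $t=m+2$. We obtain two words in one component: a word $z$ with its head at position 1, and a word with its head at position $t-1$.

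Let $E$ be the event that position $t-1$ is marked $\triangleleft$. This event is determined by $s^t$. We use a coordinated attack game (Halpern & Moses, 1990). The reward is 1 if both agents attack and $E$ holds, and it is 0 if both wait. Every other outcome has a large penalty. The optimal rule attacks on exactly the components contained in $E$. Without communication, the component of $z$ is not one of these.

With delay $m-1$, pair 3 is shared. In $z$ the positions $2,\dots,t-1$ are all marked $\triangleleft$, and a pair that begins with this mark is alone in its class. The shared observation therefore determines $z_2$ and $z_3$, and each agent's own observations determine $z_4,\dots,z_{t-1}$. The same is true of every word that agrees with $z$ on these positions. So these letters are constant on the new component of $z$, and that component is contained in $E$.

Sharing only refines the components, so the set of words on which the agents attack has strictly grown. Thus $V_{m-1}>V^*$. ∎

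### 6.3 Undecidability

*Proof of Theorem 6.1.* Let $r$ be the supremum, over all runs, of the distance of the head from its starting cell. For a given $m$ we can decide whether $r\le m$. We simulate the machine from each state and each content of the $2m+1$ cells around the head, until it halts, leaves these cells, or repeats a configuration. If $r\le m$, the same simulations decide mortality.

By Lemma 6.1, a mortal machine gives an environment of finite depth. By Lemma 6.2, finite depth $d$ implies $r\le\max(d,1)$.

Suppose that finiteness of the depth were decidable. If the depth is infinite, the machine is not mortal. If it is finite, we search for an $m$ with $r\le m$ and then decide mortality.

Suppose instead that a computable bound $f\ge1$ on finite depths existed. If $r>f$, the machine is not mortal. Otherwise we again decide mortality. Both suppositions contradict Hooper's theorem. ∎

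## 7. Conclusions

We studied the delayed-communication bounds as properties of an environment. A single number, the depth, separates the levels that are strictly looser than their successors from the levels that are exact. Depth 0 can be recognized efficiently, and depth at most 1 can be recognized in principle. No higher level admits an exactness test, and a short memory of the environment gives no computable bound on the depth.

Several questions remain. Our procedure for $\mathrm{Q_{BG}}$ is far from efficient, and we have not determined the complexity of that problem. The gaps in Lemma 6.2 can be very small, so Theorem 6.1 concerns exactness and not approximation. Finally, the collapse theorem uses the freedom to add labels. We do not know whether it holds when only the rewards of the original actions may vary.

## Appendix A. Proof of Theorem 5.2

The proof has four steps. Section A.1 reduces exactness to a property of two consecutive stages. Section A.2 expresses this property through finitely many rules. Section A.3 shows that the condition on each rule is algebraic, and Section A.4 bounds the length of a counterexample.

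### A.1 Reduction to Two Stages

Let $v\in\mathbb R^{\mathcal S}$ be nonnegative and nonzero, and let $a$ be a joint action. In a *two-stage task at $(v,a)$*, the state has weights $v$ and $a$ is executed. The agents receive $o$, choose actions and labels, and collect a reward. They then receive $o'$ and play a game.

We call $(v,a)$ *locally exact* if announcing $o$ to all agents just before the final game increases the value of no two-stage task.

**Lemma A.1.** *Level 1 is exact if and only if $(v_w,a)$ is locally exact for every $a$ and every history $w$ with $v_w\ne0$.*

*Proof.* Suppose that a two-stage task gains from the announcement at $(v_w,a)$. Force the actions of $w$ followed by $a$, and append this task. Then $V_1$ is the sum of the values with announcement at $(v_{w'},a)$, over all histories $w'$ with the same actions as $w$. The value $V^*$ is at most the corresponding sum without announcement. Hence $V_1>V^*$.

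Conversely, take $k=1$ in the proof of Theorem 4.1, and consider an optimal policy in $\Pi(m)$ with $m\ge2$. The joint observations up to stage $m-2$ determine a history $w$ and the next joint action $a$. Given these, stages $m-1$ and $m$ form a two-stage task at $(v_w,a)$, with sub-tree policies as the final labels and with $o^{m-1}$ announced. By local exactness we can replace this part of the policy by an equally good one that ignores the announcement. Doing so for every $w$ gives a policy in $\Pi(m-1)$. Thus $W(m)=W(m-1)$ for all $m\ge2$, and $V_1=V^*$. ∎

### A.2 The Rules That Matter

Fix $(v,a)$ and write $U(o)=vM_{ao}$. For a rule $\beta:\mathcal O\to\mathcal A$, define
$$U_\beta(o,o')=vM_{ao}M_{\beta(o)o'},$$
where agent $i$ has type $(o_i,o_i')$. Let $U_\beta^+$ have the same weights, but with types $(o,o_i')$. We call $\beta$ *lossless* if $\operatorname{val}_G(U_\beta^+)=\operatorname{val}_G(U_\beta)$ for every game $G$. By Lemma 2.1 this can be tested by linear programming.

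Local exactness does not require every rule to be lossless, since some rules are never needed for optimality. To identify the relevant ones, let $P$ be the convex hull of the images $\rho U$ over all rules $\rho:\mathcal O\to\mathcal O$. Write $U\in P$ as a convex combination $\sum_j\mu_jC_j$ of vertices of $P$, with all $\mu_j>0$. For every game,
$$\operatorname{val}_G(U)\le\sum_j\mu_j\operatorname{val}_G(C_j)\le\operatorname{val}_G(U),$$
where the last inequality holds for each $C_j$ separately. So the vertex $C=C_1$ has the same value as $U$ in every game. Put
$$\mathcal R=\{\rho:\rho U=C\}.$$
This set is nonempty and computable.

Replacing $v$ by a vector with the same support multiplies each state coordinate of $U$ by a positive constant. This invertible linear map commutes with taking images. We may therefore use the same $\mathcal R$ for all $v$ with a given support.

**Lemma A.2.** *The pair $(v,a)$ is locally exact if and only if, for every rule $\delta:\mathcal O\to\mathcal A$, there is a $\rho\in\mathcal R$ such that $\delta\circ\rho$ is lossless.*

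*Proof.* **Necessity.** Fix $\delta$. Choose a linear function that has $C$ as its unique maximizer on $P$, and regard it as a game $H$ with joint labels in $\mathcal O$. For joint action $a'$ and joint label $\ell$, let the first reward be
$$B\bigl(H(\ell)(s)-\mathbf 1[a'\ne\delta(\ell)]\bigr).$$
For each rule that is not lossless, choose a game that witnesses this. Let the final game consist of all these games played side by side.

For large $B$, an optimal policy without announcement uses a label rule $\rho\in\mathcal R$. Its action rule equals $\delta\circ\rho$ on all observations of nonzero weight. If this rule were not lossless, the announcement would strictly improve one of the final games and harm none. That would contradict local exactness.

**Sufficiency.** Fix a two-stage task. With the announcement, a first-stage rule $\pi$ for actions and labels has value
$$\sum_o f_{\pi(o)}(U(o)).$$
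Here $f_{a',\ell}(u)$ is the first reward plus the optimal value of the final game, when the state has weights $u$ and $(a',\ell)$ is chosen. It is a maximum of finitely many linear functions of $u$.

Let $\pi$ be optimal, with value $\Phi$. For each $o$, choose among the linear functions defining $f_{\pi(o)}$ one that attains the maximum at $U(o)$. Write it as $u\mapsto u\cdot H'(o)$. The vectors $H'(o)$ form a game, and the identity rule shows that $\operatorname{val}_{H'}(U)\ge\Phi$. Hence some rule $\sigma$ earns at least $\Phi$ in this game on $C$. For every $\rho\in\mathcal R$,
$$\sum_o f_{\pi\sigma\rho(o)}(U(o))\ \ge\ \sum_oU(o)\cdot H'(\sigma\rho(o))\ =\ \sum_\ell C(\ell)\cdot H'(\sigma(\ell))\ \ge\ \Phi.$$
All the rules $\pi\circ\sigma\circ\rho$ are therefore optimal with the announcement. Apply the hypothesis to the action part $\delta$ of $\pi\circ\sigma$. It gives one of these rules whose action part is lossless, and that rule attains $\Phi$ without the announcement. ∎

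### A.3 Losslessness Is Algebraic

**Lemma A.3.** *Fix $a$, $\beta$ and a nonempty set $\Sigma\subseteq\mathcal S$. There is a nonnegative homogeneous polynomial $Q_{\Sigma,a,\beta}$ of degree 4, possibly zero, with the following property. For $v$ with support $\Sigma$, the rule $\beta$ is lossless at $(v,a)$ if and only if $Q_{\Sigma,a,\beta}(v)=0$.*

*Proof.* Call the components of $U_\beta$ *blocks* and the components of $U_\beta^+$ *cells*. Each block is a union of cells, and both depend on $v$ only through $\Sigma$. For a cell $\kappa$, let $u_\kappa=\sum_{(o,o')\in\kappa}U_\beta(o,o')$. This nonzero vector is linear in $v$, and its support depends only on $\Sigma$.

First, losslessness implies the following condition:

$$\text{the vectors }u_\kappa\text{ of the cells in any one block are proportional.}\tag{A.1}$$

To see this, let each agent name one of the unit vectors $u_\kappa/\|u_\kappa\|_2$. Force the agents to agree, and pay the coordinate of the named vector at the true state. With the announcement they earn $\sum_\kappa\|u_\kappa\|_2$. Without it they must name a single vector on each block $K$, and earn at most $\sum_K\|\sum_{\kappa\subseteq K}u_\kappa\|_2$. Equality in the triangle inequality gives (A.1).

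Second, among the vectors $v$ with support $\Sigma$ that satisfy (A.1), either all make $\beta$ lossless or none does. A cell has the form $\kappa=\{o\}\times J$. Given the joint action and the new state, the observation $o'$ is independent of the past. So for $o'\in J$ and $s$ in the support of $u_\kappa$,
$$U_\beta(o,o')(s)=u_\kappa(s)\,p_\kappa(o'\mid s),\qquad p_\kappa(o'\mid s)=\frac{O(o'\mid\beta(o),s)}{O(J\mid\beta(o),s)},$$
and $p_\kappa$ does not depend on $v$. Under (A.1) we can write $u_\kappa=c_\kappa\phi$ on each block, with $c_\kappa>0$ and one vector $\phi$ for the block.

Now $\beta$ is lossless exactly when, for every block and every game, some rule on the types $(o_i,o_i')$ is optimal in all cells of that block at once. The factors $c_\kappa$ do not affect optimality within a cell. The vector $\phi$ has a fixed support and can be absorbed into the payoffs, which range over all games. The property therefore does not depend on the choice of $v$.

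If all these vectors make $\beta$ lossless, let $Q_{\Sigma,a,\beta}$ be the sum of the squares of the $2\times2$ minors that express (A.1). Otherwise let it be $(\sum_sv(s))^4$. ∎

### A.4 The Decision Procedure

Let $D=4\prod_i|\mathcal O_i|^{|\mathcal O_i|}$. With $\mathcal R$ chosen for $\Sigma$ and $a$, define
$$F_{\Sigma,a}(v)=\Bigl(\sum_sv(s)\Bigr)^{D-4|\mathcal R|}\ \sum_\delta\ \prod_{\rho\in\mathcal R}Q_{\Sigma,a,\delta\circ\rho}(v).$$
This polynomial is homogeneous of degree $D$. By Lemmas A.2 and A.3, a pair $(v,a)$ in which $v$ has support $\Sigma$ is locally exact if and only if $F_{\Sigma,a}(v)=0$.

To each history we assign the vector
$$X_w=e_{\operatorname{supp}v_w}\otimes v_w^{\otimes D},$$
where the $e_\Sigma$ are unit vectors indexed by the subsets of $\mathcal S$. These vectors lie in a space of dimension $L=2^{|\mathcal S|}|\mathcal S|^D$. For each $a$, the number $F_{\operatorname{supp}v_w,a}(v_w)$, taken to be zero when $v_w=0$, is a linear function of $X_w$.

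Appending $(a,o)$ to a history acts linearly on $X_w$, because the support of $vM_{ao}$ is determined by the support of $v$. The spans of $\{X_w:w\text{ has at most }m\text{ stages}\}$ therefore grow strictly with $m$ until they stop growing for good. So the histories with fewer than $L$ stages span all the vectors $X_w$.

Consequently, if local exactness fails anywhere, it fails after a history with fewer than $L$ stages. There are finitely many such histories, and each can be tested by Lemma A.2 and linear programming. By Lemma A.1 this decides whether level 1 is exact. ∎
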